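# $\mathrm{R}_2$-matrices have an absolute degree and are $\Pi_3^p$-complete to recognize

Claude

*Autonomous unpublished manuscript*

**Abstract.** A square matrix $M$ belongs to $\mathrm{R}_2$ if the linear complementarity problem $(q,M)$ has a bounded solution set whenever $q$ is interior to the set of solvable right-hand sides. This interior may be disconnected. We show that the local degree of an $\mathrm{R}_2$-matrix nevertheless has the same absolute value on all its components. We also show that recognizing $\mathrm{R}_2$ is $\Pi_3^p$-complete, whereas recognizing the similarly defined class $\mathrm{R}_1$ is coNP-complete. For matrices whose local degree is not identically zero, and in particular for semimonotone matrices, the first result places the recognition of $\mathrm{R}_2$ in $\Pi_2^p$.

*Mathematics Subject Classification:* 90C33, 68Q17, 55M25

## 1. Introduction

For $M\in\mathbb{R}^{n\times n}$ and $q\in\mathbb{R}^n$, the linear complementarity problem (LCP) $(q,M)$ asks for a vector $z$ with

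$$z\ge 0,\qquad w=q+Mz\ge 0,\qquad z^Tw=0 .$$

Write $\mathrm{SOL}(q,M)$ for its solution set. The vectors $q$ for which the inequalities are consistent form the convex cone $\operatorname{pos}[-M\ \ I]$. Those for which the problem has a solution form a closed cone $K(M)$, which need not be convex.

While proving that sufficient matrices belong to Eaves' class L, Adler, Cottle and Verma [1] compared two boundedness conditions. A matrix is in $\mathrm{R}_1$ if $\mathrm{SOL}(q,M)$ is bounded for every $q$ interior to $\operatorname{pos}[-M\ \ I]$. It is in $\mathrm{R}_2$ if this holds for every $q$ interior to $K(M)$. They showed that, within a class containing the copositive and the row sufficient matrices, $\mathrm{R}_1$ consists of the $\mathrm{R}_2$-matrices for which $K(M)$ is convex.

Convexity gives $\mathrm{R}_1$ two useful properties. Each of its members has a degree, meaning that the signed number of solutions is the same for all generic feasible $q$. Each nonmember has a short certificate of nonmembership. We ask which of these properties survive in $\mathrm{R}_2$, where $\operatorname{int}K(M)$ can have exponentially many components. The question does not appear to have been considered.

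The degree survives up to sign (Theorem 4.1). This has no purely topological explanation, since the corresponding statement for piecewise linear maps is false already in the plane. Short certificates do not survive unless the polynomial hierarchy collapses, because recognizing $\mathrm{R}_2$ is complete for its third level (Theorem 4.2). The two answers are related. By the first, the third level is needed only for matrices whose local degree vanishes identically (Theorem 4.3).

The study of parity and degree in the LCP goes back to Murty [9], Saigal [10], and Howe and Stone [7]. The standard invariance theorem [4, 6.1.17] compares two right-hand sides joined by a path that avoids all strongly degenerate cones. The recent proof of Stone's conjecture by Miri and Effati [8] obtains such paths from the convexity of $K(M)$. In our setting there may be no such path. The closest work on nonconvex $K(M)$ that we know is that of Stone [12], on matrices having the same finite number of solutions throughout $\operatorname{int}K(M)$. These form a subclass of $\mathrm{R}_2$. As for recognition, Coxson [5] and Tseng [13] proved coNP-completeness for P, $\mathrm{P}_0$, $\mathrm{R}_0$, $\mathrm{E}_0$ and several other classes. We know of no LCP matrix class previously shown to be complete for the third level.

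## 2. Notation and terminology

We write $e$ for a vector of ones, $e_i$ for a unit vector, and $\operatorname{pos}C=\{Cx: x\ge0\}$. For $\alpha\subseteq\{1,\dots,n\}$, the matrix $C_\alpha=C_M(\alpha)$ has $j$th column $-M_{\bullet j}$ if $j\in\alpha$ and $e_j$ otherwise. The *complementary cones* $\operatorname{pos}C_\alpha$ have union $K(M)$. With the convention $\det M_{\emptyset\emptyset}=1$, put

$$\mathcal N(M)=\{\alpha:\det M_{\alpha\alpha}\ne0\},\qquad s_\alpha=\operatorname{sgn}\det M_{\alpha\alpha}.$$

The cones with $\alpha\in\mathcal N(M)$ are *nondegenerate*. Their union is denoted $K^*(M)$.

**Definition 2.1.** *The cone $\operatorname{pos}C_\alpha$ is* strongly degenerate *if $C_\alpha x=0$ for some $0\neq x\ge0$. A* wall *is a strongly degenerate cone of dimension $n-1$. The union of the strongly degenerate cones is $Z(M)$, and the union of the walls is $W(M)$.*

The set $\mathrm{SOL}(q,M)$ is a finite union of polyhedra. It is unbounded if and only if it contains a half-line, and this happens if and only if $q\in Z(M)$; see [1, Section 2]. Thus

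$$M\in\mathrm{R}_2\iff Z(M)\cap\operatorname{int}K(M)=\emptyset .$$

**Definition 2.2.** *$M\in\mathrm{R}_0$ if $\mathrm{SOL}(0,M)=\{0\}$. The matrix $M$ is* semimonotone, *written $M\in\mathrm{E}_0$, if $\mathrm{SOL}(q,M)=\{0\}$ for all $q>0$.*

The latter condition is equivalent to the usual definition by [4, 3.9.3].

The hyperplanes spanned by columns of $[-M\ \ I]$ divide $\mathbb{R}^n$ into relatively open cones, called *cells*. The open cells are *chambers*, and their points are *generic*. By Carathéodory's theorem, every complementary cone is a union of faces of cones generated by $n$ independent columns of $[-M\ \ I]$. It is therefore a union of cells.

**Definition 2.3.** *For generic $q$, let $\mathcal S_M(q)=\{\alpha: q\in\operatorname{pos}C_\alpha\}$. The* local degree *of $M$ at $q$ is*

$$\delta_M(q)=\sum_{\alpha\in\mathcal S_M(q)}s_\alpha .$$

For generic $q$ we have $\mathcal S_M(q)\subseteq\mathcal N(M)$, and the members of $\mathcal S_M(q)$ correspond bijectively to the solutions of $(q,M)$. We use the following known facts.

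**(F1)** The function $\delta_M$ is constant on the generic points of each connected component of $\mathbb{R}^n\setminus Z(M)$ [4, 6.1.17].

**(F2)** It is constant on the generic points of any open convex set that misses $W(M)$. This follows from (F1), as in [8], because such a set stays connected when finitely many cones of dimension at most $n-2$ are removed.

**(F3)** If $\alpha\in\mathcal N(M)$, the principal pivotal transform $M'$ of $M$ on $\alpha$ satisfies

$$C_{M'}(\gamma)=C_M(\alpha)^{-1}C_M(\alpha\triangle\gamma),\qquad \det M'_{\gamma\gamma}=\det M_{\alpha\triangle\gamma,\alpha\triangle\gamma}/\det M_{\alpha\alpha}$$

for all $\gamma$, where $\triangle$ denotes symmetric difference [4].

The *digraph* of $M$ has an arc $j\to i$ whenever $M_{ij}\neq0$. The matrix is *irreducible* if this digraph is strongly connected, so all $1\times1$ matrices are irreducible. Congruence modulo $0$ means equality.

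Inputs to decision problems are integer matrices, and reductions are polynomial-time many-one reductions. The classes $\Pi_2^p$ and $\Pi_3^p$ correspond to the quantifier patterns $\forall\exists$ and $\forall\exists\forall$ over strings of polynomial length, followed by a polynomial-time test.

## 3. Preliminary results

We begin by studying linear relations among the indicator functions of the nondegenerate complementary cones. The tool is the iterated jump of a function across a flag of subspaces, a device familiar from the theory of hyperplane arrangements [2], [14].

For $\sigma\in\{-1,1\}^n$ let $q(\sigma,t)=(\sigma_1t,\sigma_2t^2,\dots,\sigma_nt^n)$. If the first nonzero entry of a vector $h$ is $h_m$, then $h^Tq(\sigma,t)$ has the sign of $h_m\sigma_m$ for all small $t>0$. Hence $q(\sigma,t)$ is generic for small $t>0$. For the same reason, if $C$ is nonsingular, then

$$\rho(C)=\sum_{\sigma:\ q(\sigma,t)\in\operatorname{pos}C}\sigma_1\cdots\sigma_n$$

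is independent of $t$ for small $t>0$.

**Lemma 3.1.** *Let $C$ be nonsingular, and let $\ell(j)$ be the row containing the last nonzero entry of column $j$. If $\ell$ is a permutation, then $\rho(C)=\prod_j\operatorname{sgn}C_{\ell(j)j}$. Otherwise $\rho(C)=0$.*

*Proof.* Let $m(i)$ be the position of the first nonzero entry in row $i$ of $C^{-1}$. For small $t$, we have $q(\sigma,t)\in\operatorname{pos}C$ if and only if

$$\sigma_{m(i)}=\operatorname{sgn}(C^{-1})_{i\,m(i)}\qquad(i=1,\dots,n).$$

If some $j$ is not a value of $m$, reversing $\sigma_j$ cancels the terms of $\rho(C)$ in pairs.

The map $m$ is a permutation if and only if $C$ becomes upper triangular after a permutation of its columns, that is, if and only if $\ell$ is a permutation. In that case exactly one $\sigma$ occurs in the sum. Its entries are the signs of the diagonal entries of the triangular matrix. □

**Proposition 3.1.** *Let $M$ be irreducible, and let $k$ and $c_\alpha$ $(\alpha\in\mathcal N(M))$ be integers such that*

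$$\sum_{\alpha\in\mathcal S_M(q)}c_\alpha s_\alpha\equiv0\pmod k\qquad\text{for all generic }q. \tag{3.1}$$

*Then all the $c_\alpha$ are congruent modulo $k$.*

*Proof.* We first show that $c_\emptyset\equiv c_\beta$ when $\beta$ is a minimal nonempty member of $\mathcal N(M)$.

Since $\det M_{\beta\beta}\ne0$, the digraph has a cycle inside $\beta$, possibly a loop. Take a shortest one, with vertex set $\gamma$ and successor map $\pi$. Any further arc within $\gamma$ would give a shorter cycle. Therefore

$$\det M_{\gamma\gamma}=(-1)^{|\gamma|-1}\prod_{j\in\gamma}M_{\pi(j)j}\ne0, \tag{3.2}$$

and $\gamma=\beta$ by minimality.

By irreducibility, every index has a directed path to $\beta$. Renumber the indices in order of nonincreasing distance to $\beta$, so that those of $\beta$ come last. Let $\lambda(j)$ be the row of the last nonzero entry of $M_{\bullet j}$. If $j\notin\beta$, then $j$ has an arc to an index nearer to $\beta$, so $\lambda(j)>j$. If $j\in\beta$, then $\lambda(j)=\pi(j)$. Thus $\beta$ is the only cycle of the map $\lambda$.

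For $C=C_\alpha$, the map $\ell$ of Lemma 3.1 equals $\lambda$ on $\alpha$ and the identity elsewhere. It is a permutation exactly when $\lambda$ permutes $\alpha$, which means $\alpha=\emptyset$ or $\alpha=\beta$. We have $\rho(C_\emptyset)=1$, while (3.2) gives

$$s_\beta\,\rho(C_\beta)=(-1)^{|\beta|-1}(-1)^{|\beta|}=-1 .$$

Now evaluate (3.1) at $q(\sigma,t)$, multiply by $\sigma_1\cdots\sigma_n$, and sum over $\sigma$. The result is

$$0\equiv\sum_{\alpha\in\mathcal N(M)}c_\alpha s_\alpha\rho(C_\alpha)=c_\emptyset-c_\beta .$$

Next let $\alpha\neq\alpha'$ be arbitrary members of $\mathcal N(M)$, and let $M'$ be the transform of $M$ on $\alpha$. A matrix $M$ is reducible if and only if, for some nonempty proper index set $\gamma$, the vectors $e_j$ and $-M_{\bullet j}$ $(j\in\gamma)$ span a space of dimension $|\gamma|$. By (F3) this property is unchanged by pivoting, so $M'$ is irreducible. Also by (F3), $M'$ satisfies (3.1) with the coefficients $c'_\gamma=c_{\alpha\triangle\gamma}$.

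The set $\alpha\triangle\alpha'$ belongs to $\mathcal N(M')$, so it contains a minimal nonempty member $\beta$. The first part gives $c_\alpha\equiv c_{\alpha\triangle\beta}$. The set $\alpha\triangle\beta\in\mathcal N(M)$ is nearer to $\alpha'$ than $\alpha$ is, and induction on $|\alpha\triangle\alpha'|$ completes the proof. □

After a simultaneous permutation of rows and columns, any square matrix is block lower triangular with irreducible diagonal blocks. The next lemma relates the matrix to these blocks.

**Lemma 3.2.** *Let $M$ be block lower triangular with diagonal blocks $M_1,\dots,M_r$, and let $q^j$ be generic for $M_j$. Then there is a vector $q$, generic for $M$, such that*

$$\mathcal S_M(q)=\{\alpha_1\cup\dots\cup\alpha_r:\ \alpha_j\in\mathcal S_{M_j}(q^j)\}.$$

*In particular, $\delta_M(q)=\prod_j\delta_{M_j}(q^j)$.*

*Proof.* Moving each $q^j$ within its chamber, we may assume that $p=(q^1,\dots,q^r)$ is generic for $M$. Let $D_t$ be block diagonal with $j$th block $t^{r-j}I$. As $t\downarrow0$, the matrix $M(t)=D_t^{-1}MD_t$ tends to $M^\circ=\operatorname{diag}(M_1,\dots,M_r)$. All these matrices have the same principal minors. For $\alpha\in\mathcal N(M)$,

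$$C_M(\alpha)^{-1}D_tp=D_t\,C_{M(t)}(\alpha)^{-1}p .$$

The vector $C_{M^\circ}(\alpha)^{-1}p$ has no zero entry. So for small $t>0$, the point $D_tp$ lies in $\operatorname{pos}C_M(\alpha)$ if and only if $p$ lies in $\operatorname{pos}C_{M^\circ}(\alpha)$.

If $h$ is normal to a hyperplane spanned by columns of $[-M\ \ I]$, then $h^TD_tp$ is a polynomial in $t$ that is nonzero at $t=1$. Hence $q=D_tp$ is generic for small $t>0$, and it has the required property. □

We turn to the ingredients of the hardness proof. The first shows that membership in $\mathrm{R}_2$ can express whether a prescribed polyhedral cone meets the interior of a complementary range.

**Lemma 3.3.** *Let $A$ be an $m\times m$ integer $\mathrm{R}_0$-matrix, and let $G$ be an $m\times r$ integer matrix with a zero column. In polynomial time one can construct an integer matrix $M$ of order $4m+r+1$ such that*

$$M\notin\mathrm{R}_2\iff\operatorname{pos}G\cap\operatorname{int}K(A)\neq\emptyset .$$

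*Proof.* The variables are $z=(x,u,y,y',v,s)$, where $x,u,y,y'\in\mathbb{R}^m$, $v\in\mathbb{R}^r$ and $s\in\mathbb{R}$. Write $\tau=e^Tv$, and define $w=q+Mz$ by

$$\begin{aligned}
w_x&=q_x+Au-Gv, & w_u&=q_u-x+3\tau e,\\
w_y&=q_y+x-\tau e-y,\qquad & w_{y'}&=q_{y'}-x+2\tau e-y',\\
w_v&=q_v+se, & w_s&=q_s-s .
\end{aligned}$$

Each block of $w$ is complementary to the variable named in its subscript.

*Step 1: if $q\in\operatorname{int}K(M)$, then $q_u>0$ and $q_x\in\operatorname{int}K(A)$.*

Take an open ball about $q$ contained in $K(M)$. Let $p$ be a point of the ball such that $p_u$, $p_v$ and $p_v+p_se$ have no zero entry. Any solution of $(p,M)$ has $s\in\{0,p_s\}$. Thus $w_v$ has no zero entry, and $v=0$. It follows that $0\le x\le p_u$, so $p_u>0$.

If $u_i>0$, then $x_i=(p_u)_i>0$, and hence $(p_x+Au)_i=0$. Therefore $u$ solves $(p_x,A)$. Such points $p$ are dense in the ball, and $K(A)$ is closed. So $p_u\ge0$ and $p_x\in K(A)$ throughout the ball, which proves the assertion.

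*Step 2: if in addition $\mathrm{SOL}(q,M)$ is unbounded, then $q_x\in\operatorname{pos}G$.*

Let $\bar z+\theta\hat z$ $(\theta\ge0)$ be a half-line of solutions. Then $0\ne\hat z\ge0$ and $\hat w=M\hat z\ge0$.

Suppose $\hat v=0$. The inequalities $\hat w_u,\hat w_y,\hat w_{y'},\hat w_s\ge0$ force $\hat x,\hat y,\hat y',\hat s$ to vanish. Thus $\hat u\neq0$ and $A\hat u=\hat w_x\ge0$. If $\hat u_i>0$, then for every $\theta>0$ the solution has $u_i>0$. Consequently $x_i=(q_u)_i+3\tau>0$ and $(w_x)_i=0$. This gives $(A\hat u)_i=0$, so $\hat u\in\mathrm{SOL}(0,A)$, contrary to $A\in\mathrm{R}_0$.

Hence $\hat\tau=e^T\hat v>0$. From $\hat w_y,\hat w_{y'}\ge0$ we get $\hat\tau e\le\hat x\le2\hat\tau e$, so $\hat x>0$ and $\hat w_u>0$. For $\theta>0$, complementarity now yields $w_x=0$ and $u=0$. That is, $q_x=Gv$.

Steps 1 and 2 prove the forward implication.

*Step 3: the converse.*

Let $b\in\operatorname{pos}G\cap\operatorname{int}K(A)$, and put

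$$q=(q_x,q_u,q_y,q_{y'},q_v,q_s)=(b,\,e,\,e,\,2e,\,0,\,1).$$

For every $v\ge0$ with $Gv=b$, the vector $z=(\tau e,0,0,0,v,0)$ solves $(q,M)$. Since $G$ has a zero column, these solutions form an unbounded set.

For $p$ near $q$, choose $u\in\mathrm{SOL}(p_x,A)$. Set $x_i=(p_u)_i$ if $u_i>0$, and $x_i=0$ otherwise. Then $(x,u,0,0,0,p_s)$ solves $(p,M)$. So $q\in\operatorname{int}K(M)$, and $M\notin\mathrm{R}_2$. □

Consider sentences

$$\exists a\ \forall b\ \exists c\quad\varphi(a,b,c), \tag{3.3}$$

where $a,b,c$ are nonempty lists of Boolean variables and $\varphi$ is a conjunction of clauses with at most three literals each. Deciding whether such a sentence is false is $\Pi_3^p$-complete [11], [15]. In the next lemma, the choice of $q$ plays the role of $a$, a perturbation of $q$ that of $b$, and a solution that of $c$.

**Lemma 3.4.** *From a sentence (3.3) one can construct, in polynomial time, matrices $A$ and $G$ as in Lemma 3.3 such that the sentence is true if and only if $\operatorname{pos}G\cap\operatorname{int}K(A)\ne\emptyset$.*

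*Proof.* The matrix $A$ has one index for each of the two literals of every variable, and one index for each clause. On the two literals of a variable, its diagonal block is

$$\begin{bmatrix}1&1\\1&1\end{bmatrix}\ \text{ for a variable of }a\text{ or }b,\qquad
\begin{bmatrix}1&9\\9&1\end{bmatrix}\ \text{ for a variable of }c .$$

The row of a clause has $-1$ on the diagonal and $1$ in the column of each of its literals. All other entries are zero. In a solution of $(0,A)$ the literal coordinates vanish, because their blocks are positive. The clause rows then force the remaining coordinates to vanish. So $A\in\mathrm{R}_0$.

Let $q^0$ have entry $-10$ at each literal and $-5$ at each clause. The columns of $G$ are the zero vector and the vectors $q^0+e_i$, where $i$ runs over the literals of the variables in $a$.

Suppose the sentence is true, and fix a suitable assignment to $a$. Let $q$ be the average of the columns $q^0+e_i$ over the literals $i$ that this assignment makes false. Let $p$ be near $q$. For each variable of $a$ and $b$, declare true a literal whose coordinate in $p$ is least. This recovers the chosen $a$ and defines some $b$. Choose $c$ so that $\varphi(a,b,c)$ holds.

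Put $u_i=-p_i$ at each true literal, and $u_i=0$ at all other indices. The conditions of $(p,A)$ hold in every literal block. Each clause contains a literal whose value is near $10$, so the clause rows of $p+Au$ are positive. Thus $u$ solves $(p,A)$, and $q\in\operatorname{int}K(A)$.

Conversely, suppose that $\operatorname{pos}G$ meets the open cone $\operatorname{int}K(A)$. Then some convex combination $q$ of the nonzero columns of $G$ lies in $\operatorname{int}K(A)$. For each variable of $a$, declare true a literal whose coordinate in $q$ is least.

Given any assignment to $b$, obtain $p$ from $q$ by adding $\varepsilon>0$ at every false literal of $a$ and $b$. For small $\varepsilon$ there is a solution $u$ of $(p,A)$. In a block belonging to $a$ or $b$, the entry of $p+Au$ at the false literal exceeds the entry at the true literal. Hence $u$ vanishes at the false literal.

In a block belonging to $c$, the right-hand side is $(-10,-10)$, so $u$ equals $(10,0)$, $(0,10)$ or $(1,1)$ there. Declare true a literal at which $u$ is largest. Now $u_i\le1$ at every false literal. Each clause row requires the values of its at most three literals to sum to at least $5$. So every clause has a true literal. □

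Finally, the upper bounds require witnesses of polynomial size.

**Lemma 3.5.** *For an integer matrix $M$, the closure of every $k$-dimensional cell contains $k$ linearly independent integer vectors whose size is polynomial in that of $M$. Their sum lies in the cell.*

*Proof.* The hyperplanes defining the cells have normals made of minors of $[-M\ \ I]$, and they include the coordinate hyperplanes. So the closure of a cell is a pointed cone, and each of its extreme rays lies on $n-1$ hyperplanes with independent normals. Cramer's rule gives an integer generator of polynomial size for each such ray. Choose $k$ independent generators. Their sum is in the relative interior of the cone. □

We call an integer vector *short* if its size is within a fixed polynomial bound covering these vectors and their sums.

## 4. The main results

The first theorem needs only the part of the $\mathrm{R}_2$ condition that concerns walls.

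**Theorem 4.1.** *Suppose $W(M)\cap\operatorname{int}K(M)=\emptyset$, as is the case for every $M\in\mathrm{R}_2$. Then there is an integer $d(M)\ge0$ such that*

$$|\delta_M(q)|=d(M)\qquad\text{for all generic }q\in K(M).$$

*Proof.* Call a matrix *level* if its local degree is constant on the generic points of each nondegenerate complementary cone. The interior of such a cone of $M$ is convex and misses $W(M)$, so $M$ is level by (F2). We prove the conclusion for all level matrices.

First let $M$ be irreducible. If $\delta_M$ takes only the values $\pm1$ on $K(M)$, we are done. Otherwise it takes a value $k$ there with $|k|\neq1$. For $\alpha\in\mathcal N(M)$, put $c_\alpha=1$ if $\delta_M=k$ on $\operatorname{pos}C_\alpha$, and $c_\alpha=0$ otherwise. The sum in (3.1) equals $k$ when $\delta_M(q)=k$, and $0$ otherwise.

By Proposition 3.1, the $c_\alpha$ are all congruent modulo $k$. At least one of them is $1$, and $0\not\equiv1\pmod k$. So they are all $1$, and $\delta_M=k$ at every generic point of $K(M)$.

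In general, we may take $M$ block lower triangular with irreducible diagonal blocks $M_1,\dots,M_r$. Let $\alpha_j\in\mathcal N(M_j)$ and $\alpha=\alpha_1\cup\dots\cup\alpha_r$. Every member of $\mathcal N(M)$ has this form. By Lemma 3.2, the constant value of $\delta_M$ on $\operatorname{pos}C_\alpha$ equals

$$\prod_{j=1}^r\delta_{M_j}(q^j)\qquad\text{for every choice of generic }q^j\in\operatorname{pos}C_{M_j}(\alpha_j). \tag{4.1}$$

If some $\delta_{M_j}$ vanishes identically, then so does $\delta_M$, and $d(M)=0$. Otherwise fix $j$. For each $i\ne j$, fix $q^i$ with $\delta_{M_i}(q^i)\ne0$ and some $\alpha_i\in\mathcal S_{M_i}(q^i)$. Letting $q^j$ vary in any nondegenerate cone of $M_j$, we see from (4.1) that $M_j$ is level. The irreducible case therefore applies to every block, and (4.1) gives $d(M)=\prod_jd(M_j)$. □

We call $d(M)$ the *absolute degree* of $M$.

**Corollary 4.1.** *Let $M\in\mathrm{R}_2$.*

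*(a) For every generic $q\in K(M)$, the number of solutions of $(q,M)$ is at least $d(M)$ and has the parity of $d(M)$.*

*(b) If $M\in\mathrm{E}_0$, then $d(M)=1$, so this number is odd.*

*(c) If $M$ is irreducible and $d(M)\neq1$, then $\operatorname{int}K(M)$ is connected.*

*Proof.* Part (a) follows from Theorem 4.1 and Definition 2.3. For (b), take a generic $q>0$.

For (c), let $U$ be a component of $\operatorname{int}K(M)$. By (F1), $\delta_M$ has a constant value $k=\pm d(M)$ on $U$. Put $c_\alpha=1$ if $\operatorname{int}\operatorname{pos}C_\alpha\subseteq U$, and $c_\alpha=0$ for the other $\alpha\in\mathcal N(M)$. The sum in (3.1) is $k$ on $U$ and $0$ elsewhere. Every component contains a generic point, and hence the interior of a nondegenerate cone. So some $c_\alpha$ is $1$. By Proposition 3.1 all of them are, and $U$ is the only component. □

Cottle [3] showed that, for a copositive plus matrix, the solution set is unbounded exactly on the boundary of $K(M)$. Eagambaram and Mohan [6] extended this to a class of Garcia. Theorem 4.1 gives an analogue that does not require convexity.

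**Corollary 4.2.** *Suppose that $W(M)\cap\operatorname{int}K(M)=\emptyset$ and that $\delta_M$ is not identically zero. Then*

$$\operatorname{int}K(M)=K^*(M)\setminus W(M).$$

*In particular, if $M\in\mathrm{E}_0\cap\mathrm{R}_2$ and $q\in K^*(M)$, then $\mathrm{SOL}(q,M)$ is unbounded if and only if $q$ is a boundary point of $K(M)$.*

*Proof.* Generic points are dense in $\operatorname{int}K(M)$ and lie in the closed set $K^*(M)$. This gives the inclusion from left to right.

Now let $q\in K^*(M)\setminus W(M)$, and take an open ball about $q$ that misses $W(M)$. By (F2), $\delta_M$ is constant on its generic points. Some of these points lie in $K(M)$, so by Theorem 4.1 the constant is $\pm d(M)\ne0$. Hence all of them lie in $K(M)$. Since $K(M)$ is closed, it contains the ball.

For the last assertion, a boundary point of $K(M)$ lying in $K^*(M)$ must belong to $W(M)\subseteq Z(M)$. The converse is the definition of $\mathrm{R}_2$. □

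We come to the second main result.

**Theorem 4.2.** *Deciding whether an integer matrix belongs to $\mathrm{R}_2$ is $\Pi_3^p$-complete. It remains so for matrices whose entries have absolute value at most $10$.*

*Proof.* Lemmas 3.4 and 3.3 turn a sentence (3.3) into a matrix that belongs to $\mathrm{R}_2$ if and only if the sentence is false. Its entries satisfy the stated bound. This proves hardness.

For membership, we claim that $M\notin\mathrm{R}_2$ if and only if the following holds.

> There exist $\alpha$, with $\operatorname{pos}C_\alpha$ strongly degenerate, and a short $q\in\operatorname{pos}C_\alpha$ such that, for every short $p$, some complementary cone contains both $q$ and $q+\varepsilon p$ for some $\varepsilon>0$.

Once the two index sets and the two vectors are given, the conditions can be checked by linear programming. So the claim suffices.

The complement of $\operatorname{int}K(M)$ is the union of the closures of the chambers that miss $K(M)$. Thus $\operatorname{int}K(M)$ is a union of cells, as is $Z(M)$. If the two sets meet, they share a short point $q$ by Lemma 3.5. For any $p$, one complementary cone contains $q+\varepsilon p$ for a sequence of values $\varepsilon\downarrow0$, and this cone also contains $q$.

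If instead $q\notin\operatorname{int}K(M)$, then $q$ lies in the closure of a chamber that misses $K(M)$. Let $p$ be a short point of that chamber. Then $q+\varepsilon p$ lies in the chamber for every $\varepsilon>0$, so the condition fails for this $q$. □

For comparison, here is the corresponding statement for $\mathrm{R}_1$. It follows quickly from known results.

**Proposition 4.1.** *Deciding whether an integer matrix belongs to $\mathrm{R}_1$ is coNP-complete.*

*Proof.* By [1, Lemma 3.5], $M\notin\mathrm{R}_1$ if and only if some strongly degenerate cone $\operatorname{pos}C_\alpha$ contains a point $-Mr+s$ with $r\ge0$ and $s>0$. Given $\alpha$, this can be checked by linear programming.

For hardness, let

$$M'=\begin{bmatrix}M&e\\0&1\end{bmatrix}.$$

Its last column is positive, so $\operatorname{pos}[-M'\ \ I]=\mathbb{R}^{n+1}$. Also $\mathrm{SOL}(0,M')=\mathrm{SOL}(0,M)\times\{0\}$. Hence $M'\in\mathrm{R}_1$ if and only if $M\in\mathrm{R}_0$. Recognizing $\mathrm{R}_0$ is coNP-complete [13]. □

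The absolute degree shows where the third quantifier in Theorem 4.2 is needed.

**Theorem 4.3.** *There is a $\Pi_2^p$ condition that is equivalent to $M\in\mathrm{R}_2$ for every integer matrix $M$ whose local degree is not identically zero. In particular, this applies to all semimonotone integer matrices.*

*Proof.* By Corollary 4.2, such a matrix belongs to $\mathrm{R}_2$ if and only if

$$\text{(i)}\ \ W(M)\cap\operatorname{int}K(M)=\emptyset\qquad\text{and}\qquad\text{(ii)}\ \ Z(M)\cap K^*(M)\subseteq W(M).$$

The sets in (ii) are unions of cells. So (ii) says that, for every short point common to a strongly degenerate cone and a nondegenerate cone, there exists a wall containing that point. This is a $\Pi_2^p$ condition.

It remains to show that a failure of (i) has a certificate that can be checked in polynomial time. The certificate consists of:

- a wall, whose span we call $H$;
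- two complementary cones, one with a generator strictly on one side of $H$, the other with a generator strictly on the other side;
- $n-1$ linearly independent short vectors lying in all three cones.

Given these data, the sum of the $n-1$ vectors lies in the wall and is interior to the union of the other two cones. So (i) fails.

Conversely, suppose a wall meets the open set $\operatorname{int}K(M)$. Then so does one of its $(n-1)$-dimensional cells. Both chambers adjacent to this cell meet $K(M)$, so each lies in a complementary cone. These two cones contain the closure of the cell and have generators on the required sides of $H$. Lemma 3.5 supplies the vectors. □

*Remark.* The absolute value in Theorem 4.1 cannot be omitted. For

$$M=\begin{bmatrix}0&1\\1&0\end{bmatrix},$$

the set $\operatorname{int}K(M)$ consists of the open positive and negative quadrants. The solution is unique on both, and the local degrees are $1$ and $-1$. A direct sum of $m$ copies is a nonnegative $\mathrm{R}_2$-matrix for which $\operatorname{int}K(M)$ has $2^m$ components.

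Nor does the theorem extend to general piecewise linear maps. Divide the plane into seven equal sectors, and map consecutive unit vectors on their bounding rays to

$$e_1,\quad e_2,\quad 0,\quad -e_1,\quad -e_2,\quad -e_1,\quad 0,$$

extending linearly on each sector. The interior of the range again consists of the two open quadrants, and all fibers over it are finite. However, the local degree has absolute value $1$ on one quadrant and $0$ on the other.

We do not know whether the bound of Theorem 4.3 is attained, that is, whether recognizing $\mathrm{R}_2$ among semimonotone matrices is $\Pi_2^p$-hard.
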